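# ON DURATION-DISPERSION STRATEGIES UNDER REPEATED SHOCKS

Claude

*Autonomous unpublished manuscript*

**Summary.** Duration-dispersion inequalities protect a default-free bond portfolio against one change of the forward curve. We obtain guarantees that do not depend on the number of changes, assuming that a one-period deposit is available and that the accumulated shock always has a given concave modulus. Under a Dini condition on the modulus, a sale schedule fixed at time zero gives a duration-dispersion bound with a new dispersion measure. If parallel shifts are unrestricted, no smaller measure serves for all markets and all sizes of shocks, and the Dini condition is necessary. For the Fong-Vasicek class, the best guarantee against any number of shocks equals the guarantee against one. In contrast, in coupon-bond markets satisfying a rank condition, the guarantee obtained by restoring the duration at every trading date, without short sales, tends to zero as trading becomes frequent.

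**Keywords:** Bond portfolio, immunization, multiple shocks, duration, dispersion, Dini condition.

## 1. INTRODUCTION

An investor who owes a known amount at a future date, and cannot buy a zero-coupon bond maturing on that date, has to cover the debt with earlier and later payments. Redington (1952) and Fisher and Weil (1971) showed that matching durations protects such a position against a parallel shift of rates. For shocks of other shapes, Fong and Vasicek (1984), Nawalkha and Chambers (1996), Balbás and Ibáñez (1998) and Balbás et al. (2002) bounded the loss by various measures of the dispersion of payments. Kałuszka and Kondratiuk-Janyska (2004) unified and improved these bounds by means of the Jensen inequality, and proposed to minimize a combination of the duration gap and the dispersion.

All these inequalities concern a single shock. So do the exact worst-case computations of Luxenberg et al. (2024) and the first-order maxmin theorem of de Vries and Toda (2026), who examine rebalancing numerically. However, the curve moves many times before the debt is due. For successive shocks of a prescribed form, Bierwag (1979) showed that protection is maintained by restoring the duration after each of them. Kondratiuk-Janyska and Kałuszka (2006) constructed risk measures for multiple shocks and multiple liabilities under a fixed open loop strategy. For shocks of arbitrary shape one can apply a one-shock inequality at each trading date, but the losses then add up without limit. To our knowledge, it has not been determined how much the best strategy can guarantee, or whether the usual rebalancing guarantees anything.

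The aim of this paper is to answer these two questions. In section 3 we construct a strategy whose guarantee is independent of the number of shocks, and we solve the maxmin problem for the Fong-Vasicek class. In section 4 we prove that, for unrestricted parallel shifts, the new dispersion measure is the smallest possible, and we find the maxmin value in zero-coupon markets. In section 5 we show that, for classes closed under mixtures, reacting to the market cannot improve the guarantee, while in coupon markets reacting by duration matching can destroy it.

## 2. PRELIMINARY NOTATIONS

A liability $L$ is due at time $m$, $0<m<T$. There are $n$ noncallable and default-free bonds with finitely many payment dates in $[0,T]$, priced at time zero by the forward curve $g$. Every amount payable at time $t$ is multiplied by $\exp\int_t^m g(v)dv$. In these units the $i$th bond pays $c_{it}\ge0$ at time $t$.

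A portfolio $q=(q_1,\dots,q_n)$ is **feasible** if $q_i\ge 0$ and the numbers $c(t,q)=\frac1L\sum_i q_ic_{it}$ sum to one. Its duration is $D(q)=\sum_t t\,c(t,q)$, and it is **duration-matching** if $D(q)=m$. We write $M^\Psi=\sum_t\Psi(t)c(t,q)$ and put $\infty\cdot0=0$.

A shock is a bounded Borel function $k$ on $[0,T]$. Put

$$B_k(t)=\exp\Big(-\int_0^t k(v)dv\Big),\qquad V(q,k)=L\sum_t c(t,q)\frac{B_k(t)}{B_k(m)},\qquad V(q,K)=\inf_{k\in K}V(q,k).$$

Throughout, $w$ is a nondecreasing concave function on $[0,T]$ with $w(0)=0$, possibly with a jump at zero. Such a function is subadditive and $w(y)/y$ is nonincreasing. For $0\le a\le\infty$ let

$$K_a(w)=\{k;\ k(t)-k(s)\le w(t-s)\ \text{for } s<t,\ \ |k(m)|\le a\}.$$

Put $\Omega(z)=\int_0^z w(y)dy$ and $W(t)=\Omega(|t-m|)$. Kałuszka and Kondratiuk-Janyska (2004, example 1) proved that

$$V(q,K_a(w))\ge L\exp\big(-a|m-D(q)|-M^W\big).\tag{1}$$

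We now allow many shocks. A **grid** $\Pi$ is a set of trading dates $0=t_0<\dots<t_N=m$ containing all payment dates up to $m$. A **scenario** from $K$ is a sequence $k_0,\dots,k_N\in K$. The forward curve at time $t_j$ is $g+k_j$, and $k_0$ appears just after the purchase of $q$. Thus $k_j$ is the accumulated shock. No relation between $k_j$ and $k_{j+1}$ is assumed.

At time $t_j$ the investor may trade the bonds and make a deposit until $t_{j+1}$, all priced by the current curve. The holdings carried into date $t_j$ form a stream

$$z_j(t)=b_j\mathbf 1_{\{t=t_j\}}+\mathbf 1_{\{t\ge t_j\}}\sum_i q_i^jc_{it},\qquad b_j\ge0,\ q_i^j\ge0,$$

where $z_0=Lc(\cdot,q)$. The budget constraints and the terminal wealth are

$$\sum_t\big(z_{j+1}(t)-z_j(t)\big)B_{k_j}(t)\le0\quad(j<N),\qquad X=\sum_t z_N(t)\frac{B_{k_N}(t)}{B_{k_N}(m)}.\tag{2}$$

**Definition.** A **strategy** chooses $z_{j+1}$ as a function of $k_0,\dots,k_j$, subject to (2). The values guaranteed by $q$ on the grid $\Pi$ and on all grids are

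$$V_\Pi(q,K)=\sup_{\text{strategies}}\ \inf_{\text{scenarios from }K}X,\qquad V^*(q,K)=\inf_\Pi V_\Pi(q,K).$$

**Definition.** A scenario **imitates** a shock $\bar k$, not necessarily from $K$, if at every date it gives the bonds and the deposit the same prices as the scenario $\bar k,\dots,\bar k$.

In such a scenario every $k_j$ in (2) can be replaced by $\bar k$. Adding the constraints gives

$$X\le V(q,\bar k),\tag{3}$$

even for an investor who may sell short and knows the scenario in advance. In particular, $V_\Pi(q,K)\le V(q,K)$.

## 3. DURATION-DISPERSION SCHEDULES

We say that $w$ satisfies the **Dini condition** if the function

$$\tilde w(z)=\int_0^z\frac{w(y)}y\,dy$$

is finite. Clearly $\tilde w(z)\ge w(z)$, with equality if and only if $w$ is linear on $[0,z]$. Define

$$W^*(t)=\begin{cases}\int_0^{m-t}\tilde w(y)dy,& t<m,\\[2pt] \int_0^{t-m}w(y)dy,& t\ge m.\end{cases}$$

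Thus $W^*$ can differ from $W$ only for payments which have to be reinvested.

A **sale schedule** is a nonincreasing function $x:[0,m]\to[0,1]$ with $x(0)=1$. The investor who follows it sells the fraction $x(t_j)-x(t_{j+1})$ of the original portfolio at time $t_j$, whatever the prices are, and sells the rest at time $m$. All receipts are rolled over in the deposit.

With a probability distribution $\pi$ on the payment dates, having mean $D$, we associate

$$G(s)=\sum_t\pi(t)(t-s)_+,\qquad x_\pi(s)=\min\Big\{1,\ \frac{\max(m,D)-s}{G(s)}\Big\},\tag{4}$$

where $x_\pi(s)=1$ if $G(s)=0$. We check below that this is a sale schedule. It depends neither on $a$ and $w$ nor on the grid.

**Theorem 1.** *Let $w$ satisfy the Dini condition, let $q$ be feasible and let $\pi=c(\cdot,q)$. For every grid and every scenario from $K_a(w)$, the schedule $x_\pi$ gives*

$$X\ge L\exp\big(-a|m-D(q)|-M^{W^*}\big).\tag{5}$$

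**Proof.** For later use we begin with an arbitrary $\pi$ and write $x=x_\pi$. Put

$$u(s)=\sum_t\pi(t)(s-t)_+=G(s)-D+s,\qquad u_1=\min\{u,(m-D)_+\},\qquad u_2=u-u_1 .$$

These functions are nondecreasing and Lipschitz, they vanish at zero, and $u_1(m)=(m-D)_+$. By (4),

$$x(s)G(s)=D-s+u_1(s),\qquad (1-x)G=u_2,\qquad x(m)G(m)=(D-m)_+.\tag{6}$$

If $G(m)=0$, then $u_2=0$ and $x=1$ on $[0,m]$. Otherwise $x=1-u_2/G$ with $G$ positive and nonincreasing. In both cases $x$ is a Lipschitz sale schedule.

Fix a scenario. Let $k^s=k_j$ for $t_j\le s<t_{j+1}$, let $k^m=k_N$, and put $r(s)=k^s(s)$. Let $\tau$ be a random variable with density $-x'$ on $[0,m)$ and an atom $x(m)$ at $m$. The fraction sold at $t_j<m$ is then $P(t_j\le\tau<t_{j+1})$.

Consider a unit payment due at $t$ and belonging to this fraction. Either $t\le t_j$ and the payment is collected, or $t\ge t_{j+1}$ and it is sold. Since $r=k_j$ on $[t_j,t_{j+1})$, in both cases it grows by time $m$ to $e^{\Lambda(t,s)}$, where $s$ is any point of $[t_j,t_{j+1})$ and

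$$\Lambda(t,s)=\int_{\min(t,s)}^m r(v)dv-\int_s^{\max(t,s)}k^s(v)dv .$$

The same formula with $s=m$ applies to the fraction kept until $m$. Hence

$$X=L\sum_t c(t,q)\,Ee^{\Lambda(t,\tau)}.\tag{7}$$

Write the last integral in $\Lambda$ as $r(s)(t-s)_++H(t,s)$. By the definition of $K_a(w)$,

$$H(t,s)=\int_s^{\max(t,s)}\big(k^s(v)-k^s(s)\big)dv\le\Omega((t-s)_+).\tag{8}$$

Let $\xi$ have distribution $\pi$ and be independent of $\tau$. For almost all $s<m$ we have $P(\min(\xi,\tau)\le s)=1+x(s)G'(s)$. Moreover,

$$E\,r(\tau)(\xi-\tau)_+=-\int_0^m r\,x'G\,ds+r(m)x(m)G(m).$$

Since $1+(xG)'=u_1'$ by (6), we obtain the identity

$$E\Lambda(\xi,\tau)=\int_0^m r\,u_1'\,ds-r(m)(D-m)_+-EH(\xi,\tau).\tag{9}$$

If $D=m$, the first two terms vanish, whatever the path of $r$. In general $r(m)\le a$ and $r(s)\ge -a-w(m-s)\ge-a-\tilde w(m-s)$. Integrating by parts, we find that the first two terms together are at least

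$$-a|m-D|-\int_0^m u_1(s)\frac{w(m-s)}{m-s}\,ds.\tag{10}$$

We turn to the third term. By concavity, $Ew((\xi-s)_+)\le w(G(s))$. If $x(s)<1$, then $G(s)>m-s$, so $w(G(s))/G(s)\le w(m-s)/(m-s)$. Therefore, by (6),

$$\begin{aligned}E\Omega((\xi-\tau)_+)&=E\Omega((\xi-m)_+)+\int_0^m(1-x(s))\,Ew((\xi-s)_+)\,ds\\&\le E\Omega((\xi-m)_+)+\int_0^m u_2(s)\frac{w(m-s)}{m-s}\,ds.\end{aligned}\tag{11}$$

For $t<m$ the Fubini theorem gives

$$\int_0^m(s-t)_+\frac{w(m-s)}{m-s}\,ds=W^*(t).$$

As $u_1+u_2=u$, formulas (8)–(11) yield

$$E\Lambda(\xi,\tau)\ge-a|m-D|-EW^*(\xi).\tag{12}$$

For $\pi=c(\cdot,q)$, formula (7) and the Jensen inequality give $X\ge L\exp E\Lambda(\xi,\tau)$, and (5) follows. $\square$

Theorem 1 leads to the following strategy.

**P\*:** *buy a feasible portfolio minimizing $a|m-D(q)|+M^{W^*}$ and sell it according to (4).*

Each bond unit is sold at most once. A proportional commission $\kappa$ on bond sales therefore lowers the guarantee at most by the factor $1-\kappa$, however fine the grid is. For $w=0$ and $D(q)=m$ we get $X\ge L$. Thus a schedule written down at time zero immunizes against every sequence of parallel shifts.

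**Example 1.** Let $w(z)=\lambda z^p$, $0<p\le1$. Then $\tilde w=w/p$ and

$$M^{W^*}=\frac{\lambda}{1+p}\Big(\frac1p\sum_{t<m}(m-t)^{1+p}c(t,q)+\sum_{t>m}(t-m)^{1+p}c(t,q)\Big).$$

This is the measure of Balbás et al. (2002) with early payments weighted by $1/p$.

**Example 2.** Let $q$ be duration-matching and let the $k_j$ be measurable random processes with bounded paths, dependent in any way. Suppose that $\|k_j(t)-k_j(s)\|_\nu\le w(t-s)$ for $s<t$, where $\|\cdot\|_\nu$ is the $L^\nu$ norm, $\nu\ge1$, and $w$ satisfies the Dini condition. By (7) and (9), $\ln(L/X)$ does not exceed the average of $H(\xi,\tau)$ over $\xi$ and $\tau$. The Minkowski inequality and (11) give

$$\big\|(\ln(L/X))_+\big\|_\nu\le M^{W^*}.$$

For Brownian shocks one takes $p=1/2$ in example 1. No logarithmic correction and no random constant are needed.

If $a$ and $w$ are known, the schedule can be improved. For a distribution $c$ put

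$$U_a(c)=\inf_{A\in\mathbb R,\ |A|\le a}\ \sum_t c(t)\exp\big(A(m-t)-W^*(t)\big).$$

**Theorem 2.** *Let $w$ satisfy the Dini condition. For every feasible $q$ there is a sale schedule which gives $X\ge LU_a(c(\cdot,q))$ for every grid and every scenario from $K_a(w)$. If $w(z)=\lambda z$, this schedule is optimal among all strategies, and for every grid*

$$V_\Pi(q,K_a(w))=V(q,K_a(w)).\tag{13}$$

**Proof.** Write $U=U_a(c(\cdot,q))$. If the infimum is not attained, then $a=\infty$ and all payments lie in $[0,m]$ or all lie in $[m,T]$. In this case $U=c(m,q)$ and the schedule $x=1$ suffices.

Otherwise let $A$ be a minimizer and put

$$\pi(t)=c(t,q)\exp\big(A(m-t)-W^*(t)\big)/U .$$

Let $D$ be the mean of $\pi$. The derivative of the minimized function at $A$ equals $U(m-D)$, so $A(m-D)=-a|m-D|$. Follow the schedule $x_\pi$. By (7), the Jensen inequality and (12),

$$X=LU\,E\exp\big(\Lambda(\xi,\tau)-A(m-\xi)+W^*(\xi)\big)\ge LU .$$

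If $w(z)=\lambda z$, then $W^*(t)=\frac\lambda2(t-m)^2$, and the shocks $A+\lambda(t-m)$, $|A|\le a$, belong to $K_a(w)$. Hence $V_\Pi(q,K_a(w))\le V(q,K_a(w))\le LU$. $\square$

The class $\{k;\ k'\le\lambda\}$ of Fong and Vasicek lies in $K_\infty(w)$ with $w(z)=\lambda z$ and contains the above linear shocks, so (13) holds for it too. Consequently, in every market, a portfolio that is maxmin against one such shock is maxmin against any number of them, with the same guaranteed value.

## 4. OPTIMALITY OF THE DISPERSION MEASURE

Is the passage from $W$ to $W^*$ only the price of using a rigid schedule? We show that no strategy avoids it, because a sequence of admissible shocks can imitate one inadmissible shock. In this section the Dini condition is not assumed. If it fails, then $W^*(t)=\infty$ for $t<m$, and $U_\infty(\pi)=\pi(m)$.

**Theorem 3.** *Let $w\not\equiv0$ and let $\pi$ be a distribution on finitely many dates. Let the market consist of one bond, with $c(t,q_\varepsilon)=(1-\varepsilon)\mathbf 1_{\{t=m\}}+\varepsilon\pi(t)$. Then, as $\varepsilon\downarrow0$,*

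$$V^*(q_\varepsilon,K_\infty(w))=L\big(1-\varepsilon+\varepsilon U_\infty(\pi)+o(\varepsilon)\big).\tag{14}$$

*The same is true for the smaller class $\{k;\ |k(t)-k(s)|\le w(|t-s|)\}$.*

**Proof.** The lower bound follows from theorem 2 if the Dini condition holds, and from the schedule $x=1$ otherwise.

For the upper bound fix a real $A$ and $0<\delta<m$. Define the nondecreasing shock

$$\bar k(t)=\begin{cases}A-\int_\delta^{m-t}w(y)y^{-1}dy,& t\le m-\delta,\\ A+w((t-m)_+),& t\ge m-\delta.\end{cases}$$

By the Fubini theorem, for $s\le m-\delta$,

$$\int_s^m\big(\bar k(v)-\bar k(s)\big)dv=\Omega(m-s)-\Omega(\delta).\tag{15}$$

Take a grid containing $m-\delta$ and let $r_j$ be the mean value of $\bar k$ on $[t_j,t_{j+1}]$. Since $\bar k$ is continuous on $[0,m]$ and $\Omega(\delta)>0$, we can choose the grid, independently of $\varepsilon$, so that

$$m\big(\bar k(t_{j+1})-r_j\big)<\Omega(\delta)\quad\text{for all }j<N.\tag{16}$$

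Put

$$k_N(t)=A+w((t-m)_+),\qquad k_j(t)=r_j+\theta_j\,w((t-t_{j+1})_+)\quad(j<N),$$

with $0\le\theta_j\le1$. By subadditivity, these shocks belong to both classes. They give the deposit the same prices as $\bar k$, and $k_N=\bar k$ on $[m,T]$. Hence the scenario imitates $\bar k$ provided that, for each $j<N$ and $s=t_{j+1}$,

$$\sum_{t\ge s}c(t,q_\varepsilon)e^{-r_j(t-s)-\theta_j\Omega(t-s)}=\sum_{t\ge s}c(t,q_\varepsilon)e^{-\int_s^t\bar k(v)dv}.\tag{17}$$

For $\theta_j=0$ the left side is not smaller than the right side, as $\bar k$ is nondecreasing. We claim that for $\theta_j=1$ and small $\varepsilon$ it is not larger. If $t_j\ge m-\delta$, this holds term by term, because $r_j=A$ and $\bar k(v)\le A+w(v-s)$ for $v\ge s$. If $s\le m-\delta$, then (15) and (16) give

$$r_j(m-s)+\Omega(m-s)>\int_s^m\bar k(v)dv.$$

So the claimed inequality is strict for $\varepsilon=0$ and persists for small $\varepsilon$.

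Thus for small $\varepsilon$ all the finitely many equations (17) have solutions in $[0,1]$. By (3), the guaranteed value does not exceed

$$V(q_\varepsilon,\bar k)=L\Big(1-\varepsilon+\varepsilon\sum_t\pi(t)\exp\int_t^m\bar k(v)dv\Big).$$

As $\delta\downarrow0$, the last integral tends to $A(m-t)-W^*(t)$. Since $A$ is arbitrary, (14) follows. $\square$

**Corollary.** *Let $w\not\equiv0$ and let $\Psi$ be a real function with $\Psi(m)=0$. Suppose that $V^*(q,K_\infty(\lambda w))\ge L\exp(-\lambda M^\Psi)$ for all $\lambda>0$ and all duration-matching portfolios in all markets. Then $w$ satisfies the Dini condition and $M^\Psi\ge M^{W^*}$ for all such portfolios.*

**Proof.** Let $\pi$ have mean $m$. Apply (14) to $\lambda w$, let $\varepsilon\downarrow0$, and bound $U_\infty$ by taking $A=0$. This gives

$$\sum_t\pi(t)\big(1-e^{-\lambda W^*(t)}\big)\le\lambda\sum_t\pi(t)\Psi(t).$$

Divide by $\lambda$ and let $\lambda\downarrow0$. We get $\sum_t\pi(t)W^*(t)\le\sum_t\pi(t)\Psi(t)<\infty$, which proves both assertions. $\square$

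In particular, (1) does not carry over to repeated shocks of all sizes unless $w$ is linear on $[0,m]$.

**Example 3.** For $w=\lambda$ on $(0,T]$, the smaller class in theorem 3 is that of Balbás and Ibáñez (1998). Their measure is $\tilde N=\sum_t|t-m|c(t,q)$. Let $\pi$ put mass $\frac12$ at each of the dates $m\pm\eta$. Then $\tilde N=\varepsilon\eta$, while the unavoidable relative loss is $\varepsilon+o(\varepsilon)$ for every $\lambda>0$. Hence no constant multiple of $\tilde N$ bounds the loss under repeated shocks from this class.

For zero-coupon bonds the maxmin problem has an explicit solution for every $w$.

**Theorem 4.** *Let all bonds be zero-coupon and let $t'<m<t''$ be two consecutive maturities. Then*

$$\max_q V^*(q,K_\infty(w))=L\exp\Big(-(t''-m)\int_{t''-m}^{t''-t'}\frac{\Omega(y)}{y^2}\,dy\Big).\tag{18}$$

*This value is guaranteed by the duration-matching portfolio of these two bonds, sold according to (4).*

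**Proof.** For this portfolio, $\tau$ has density $(t''-m)/\big(c(t'',q)(t''-s)^2\big)$ on $[t',m]$. Formulas (7)–(9) do not use the Dini condition. They give $X\ge L\exp(-E\Omega((\xi-\tau)_+))$, which is the right side of (18).

For the converse take any grid, let $t'=t_l$ and put $d_j=t''-t_j$. Define $y_l=0$ and, for $l\le j<N$,

$$r_j=y_j-\frac{\Omega(d_{j+1})}{d_j},\qquad y_{j+1}=y_j+(d_j-d_{j+1})\frac{\Omega(d_{j+1})}{d_jd_{j+1}} .$$

Let $k_j=0$ for $j<l$. On $[0,t'']$ put $k_j(t)=r_j+w((t-t_{j+1})_+)$ for $l\le j<N$, and $k_N=y_N$. Let all the shocks vanish on $(t'',T]$.

Since $y_j\ge0$ and $\Omega(d_{j+1})\le d_jw(d_{j+1})$, we have $k_j(t'')\ge0$. The jump at $t''$ is therefore downward, and $k_j\in K_\infty(w)$. Moreover,

$$\int_{t_j}^{t''}k_j(v)dv=y_jd_j=r_j(t_{j+1}-t_j)+y_{j+1}d_{j+1}\qquad(l\le j<N).$$

Let $\bar k$ equal $r_j$ on $[t_j,t_{j+1})$ for $l\le j<N$, equal $y_N$ on $[m,t'']$, and vanish elsewhere. By backward induction, $\int_{t_j}^{t''}\bar k(v)dv=y_jd_j$ for $j\ge l$. In particular $\int_{t'}^{t''}\bar k(v)dv=0$. No bond matures in $(t',t'')$, so the scenario imitates $\bar k$.

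By (3), every portfolio and every strategy give

$$X\le V(q,\bar k)=L\exp\big(-(t''-m)y_N\big).$$

As the mesh tends to zero, $y_N$ tends to the integral in (18). $\square$

## 5. FIXED PLANS AND REBALANCING

The optimal strategies of theorems 2 and 4 ignore market prices. This is an instance of a general fact. Call $K$ **closed under mixtures** if the set $\{B_k;\ k\in K\}$ is convex. An example is

$$\hat K_a(w)=\Big\{k;\ \int_s^t\big(k(v)-k(s)\big)dv\le\Omega(|t-s|)\ \text{for all } s,t,\ \ |k(m)|\le a\Big\},$$

where the integral condition of Kałuszka and Kondratiuk-Janyska (2004) is imposed at every date $s$ instead of at $m$ only.

Indeed, the condition says that $B_k(t)/B_k(s)\ge\exp(-k(s)(t-s)-\Omega(|t-s|))$. A convex combination $B=\sum_i\alpha_iB_{k_i}$ equals $B_k$ for $k=\sum_i\alpha_iB_{k_i}k_i/B$. The Jensen inequality with weights $\alpha_iB_{k_i}(s)/B(s)$ shows that $k\in\hat K_a(w)$.

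Clearly $K_a(w)\subset\hat K_a(w)$. Adding the conditions for $(s,t)$ and $(t,s)$ shows that $\hat K_a(w)\subset K_a(2w)$, and that $\hat K_a(w)=K_a(w)$ for linear $w$. For $a=\infty$ our lower bounds used only (8), so theorems 1–4 hold also for $\hat K_\infty(w)$.

In the next theorem we allow liabilities $\ell_j\ge0$ at all dates $t_j$. With $z_{N+1}=0$, they are met if

$$\sum_t\big(z_{j+1}(t)-z_j(t)\big)B_{k_j}(t)+\ell_jB_{k_j}(t_j)\le0,\qquad j=0,\dots,N.\tag{19}$$

The argument adapts the one of Ben-Tal et al. (2004) for linear programs with constraint-wise uncertainty.

**Theorem 5.** *Let $K$ contain the zero shock and be closed under mixtures. Fix the market, the initial portfolio, the grid and the liabilities. Then either one sequence of holdings $z_1,\dots,z_N$ satisfies (19) in all scenarios from $K$, or there is a scenario from $K$ in which no sequence of holdings satisfies (19).*

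**Proof.** The sequences $z=(z_1,\dots,z_N)$ form a polyhedral cone $Z$. Denote the left side of (19) by $f_{j,k_j}(z)$. Suppose that the system $f_{j,k}(z)\le0$, $0\le j\le N$, $k\in K$, has no solution in $Z$.

The inequalities with $k=0$ define a compact subset of $Z$, so some finite subsystem has no solution. By the Farkas lemma, a nonnegative combination of finitely many $f_{j,k}$ is positive on $Z$.

Since $f_{j,k}$ is linear in $B_k$, the terms with a given $j$ add up to $\mu_jf_{j,k_j}$ for some $\mu_j\ge0$ and $k_j\in K$. In the scenario $k_0,\dots,k_N$ every $z\in Z$ violates (19). $\square$

Thus in every market $V_\Pi(q,\hat K_a(w))$ is the value of a semi-infinite linear program: maximize $\ell_N$, with the other liabilities equal to zero, subject to (19) for all shocks. Even perfect foresight does not raise this value. For $K_a(w)$ itself, with nonlinear $w$ and general coupon bonds, we obtain only bounds.

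**Example 4.** Let the market consist of one bond having a payment after $m$, and let $\sum_j\ell_j=L$. Let $K=K_\infty(0)$ be the class of nonincreasing shocks. Put

$$G_A(s)=\sum_tz_0(t)(t-s)_+,\qquad G_L(s)=\sum_j\ell_j(t_j-s)_+ .$$

For one shock, the classical requirement is $G_L\le G_A$ with equality at zero (see Shiu, 1988; Hürlimann, 2002). We show that *under repeated shocks the liabilities can be met if and only if the ratios $G_L(t_j)/G_A(t_j)$ start from one and do not increase.*

Suppose they can be met. Take the holdings given by theorem 5, and let $x_j$ be the multiple of the initial portfolio contained in $z_j$. Put $e_j=z_j-z_{j+1}-\ell_j\mathbf 1_{\{t=t_j\}}$. The zero shock shows that every $e_j$ has total mass zero, since these masses are nonnegative and sum to zero. Small parallel shifts of both signs then show that its first moment is zero. Hence $x_jG_A(t_j)=G_L(t_j)$, where $x_0=1$. The shocks $-A\mathbf 1_{\{t>m\}}$ with $A\to\infty$ give $x_j\ge x_{j+1}$.

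Conversely, put $x_j=G_L(t_j)/G_A(t_j)$ and choose $b_j$ so that $z_j$ has mass $\sum_{i\ge j}\ell_i$. Then $e_N=0$. For $j<N$ the stream $e_j$ has zero mass and zero first moment, and it is nonnegative after $t_{j+1}$. It follows that $e_j(t_j)\ge0$ and $e_j(t_{j+1})\le0$, whence $b_{j+1}\ge0$. Since $B_k$ is convex, the Jensen inequality gives (19).

We return to a single liability and examine the usual practice. A strategy **matches duration** at $t_j$ if

$$\sum_t(t-m)z_{j+1}(t)B_{k_j}(t)=0 .$$

This covers reselecting at each date the duration-matching portfolio with the least $M^2$, $\tilde N$ or $M^W$. We assume the following rank condition.

**(R)** No bond pays at time zero, and feasible portfolios with $D(q)\ge m$ exist. For none of them is the stream $t\mapsto t\,c(t,q)$ a linear combination of the streams $t\mapsto c_{it}$.

The last requirement holds for bonds with positive level coupons paid on common dates, whenever two consecutive coupon dates before $m$ are not maturities. Indeed, every linear combination of the bonds takes equal values at these two dates, while $t\,c(t,q)$ does not.

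**Theorem 6.** *Assume (R), and let $s_0\in(0,m/2]$ precede all payment dates. There are smooth shocks $k^\varepsilon$, with $\sup|k^\varepsilon|+\sup|(k^\varepsilon)'|=O(\varepsilon)$, such that the following holds for all small $\varepsilon>0$. Take any $l\ge1$ and any grid with $t_{2l}\le s_0$. Let $k_j=k^\varepsilon$ for odd $j<2l$ and $k_j=0$ otherwise. Then every strategy which matches duration at $t_0,\dots,t_{2l-1}$ gives*

$$X\le L(1+\varepsilon^2)^{-l}.$$

**Proof.** The streams $t\,c(t,q)$ with $q$ feasible and $D(q)\ge m$ form a compact convex set disjoint from the linear span of the bonds. Hence there is a function $h$ on the payment dates such that $\sum_th(t)c_{it}=0$ for all $i$, and $\sum_t(t-m)h(t)c(t,q)>0$ whenever $D(q)\ge m$. By compactness, after multiplying $h$ by a constant, we have for some $\delta>0$

$$\sum_t(t-m)h(t)c(t,q)\ge\frac{4T}m(T^2+1)\quad\text{whenever }D(q)\ge m-\delta.\tag{20}$$

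Extend $h$ to a smooth function vanishing on $[0,s_0]$. Put

$$\varphi(t)=1+\varepsilon(t-m)-\varepsilon h(t),\qquad k^\varepsilon=-\varphi'/\varphi ,$$

so that $B_{k^\varepsilon}$ is proportional to $\varphi$. Write $|z|=\sum_tz(t)$ and $\Delta(z)=\sum_t(t-m)z(t)$. For $j\le2l$ we have $\sum_th(t)z_j(t)=0$, so

$$\sum_tz_j(t)\varphi(t)=|z_j|+\varepsilon\Delta(z_j).$$

Let $j\le2l-2$ be even and let $z=z_{j+2}$. Trading at $t_j$ gives $|z_{j+1}|\le|z_j|$ and $\Delta(z_{j+1})=0$. Trading at $t_{j+1}$ then gives

$$|z|+\varepsilon\Delta(z)\le|z_j|,\qquad\Delta(z)=\varepsilon\sum_t\big((t-m)h(t)-(t-m)^2\big)z(t).\tag{21}$$

In particular $|\Delta(z)|\le C\varepsilon|z|$, where $C$ depends only on $h$ and $T$.

Suppose $z\neq0$. It consists of bonds with stream $\beta c(\cdot,q')$, where $q'$ is feasible, and of a deposit $|z|-\beta$ maturing not later than $m/2$. Thus

$$-C\varepsilon|z|\le\Delta(z)\le\beta\big(D(q')-m\big)-(|z|-\beta)\frac m2 .$$

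For $C\varepsilon\le m/4$ this implies first $\beta\ge m|z|/(4T)$, and then $D(q')\ge m-4TC\varepsilon/m$. So (20) applies to $q'$ if $\varepsilon$ is small, independently of the grid and of the strategy.

By (21), $\Delta(z)\ge\varepsilon|z|$, and therefore $(1+\varepsilon^2)|z_{j+2}|\le|z_j|$. This inequality is trivial if $z=0$. From $t_{2l}$ on the shock is zero, so $X\le|z_{2l}|\le L(1+\varepsilon^2)^{-l}$. $\square$

If $a>0$ and $w\not\equiv0$, then $k^\varepsilon\in K_a(w)$ for small $\varepsilon$. Hence under (R) the guarantee of duration rebalancing tends to zero with the mesh of the grid, however small $a$ and $w$ are. In the same scenarios, theorem 1 gives $X\ge L\exp(-O(\varepsilon))$ on every grid. Losses along closed price cycles are known in equity portfolio theory (see Pal and Wong, 2016). Here they occur because the current duration reacts to movements of the curve that change no bond price.

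These scenarios are compatible with the absence of arbitrage. Let $\varphi_j$ be $1$ or $\varphi$ according as $k_j$ is $0$ or $k^\varepsilon$. At each step let the market pass with probability $\frac12$ to $\varphi_{j+1}$, and otherwise to $2\varphi_j-\varphi_{j+1}$, where it stays. The value of the current function at each maturity is then a positive martingale, and its value at the current date is a state-price deflator. All shocks in this model are of order $\varepsilon$, and the scenario of theorem 6 has positive probability.
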